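# Dirichlet Process Mixtures Are Nearly Minimax for Every Hölder Kernel on a Finite-Dimensional Compact Metric Space

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dirichlet process mixtures are used to estimate densities on shape spaces and other metric spaces. Their consistency is known for general kernels, but optimal rates have been proved one kernel at a time. This article proves optimality for a general kernel. Suppose that the kernel is Hölder continuous in total variation on a compact parameter space, and that the base measure gives every ball a mass at least polynomial in its radius. If the true density is a mixture of the kernel, then the squared Hellinger risk of the posterior is $O\{(R_n+1/n)\log^4n\}$, where $R_n$ is the minimax risk of the mixture model. A corresponding bound holds locally at every mixture. The proof rests on an approximation theorem that needs no regularity: every mixture lies within squared Hellinger distance $O\{(R_n+1/n)\log^2n\}$ of one with $O(nR_n+1)$ components. For bounded true densities, and under polynomial bounds on the kernel as its scale shrinks, an oracle inequality is obtained when the scale is unknown. The results apply to complex Watson mixtures of planar shapes and to distance kernels on singular shape spaces.

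*Some key words*: Dirichlet process mixture; Discrepancy theory; Local minimax risk; Metric space; Nonparametric Bayes; Planar shape space; Posterior contraction rate.

## 1. INTRODUCTION

On a non-Euclidean sample space, the kernel of a mixture model is usually chosen for geometric or computational reasons. One would like to know that the resulting Bayesian procedure is sound without building a new theory for each choice. Bhattacharya & Dunson (2010) gave conditions under which a general kernel on a compact metric space yields Kullback–Leibler support, and hence weak consistency, and verified them for complex Watson mixtures of planar shapes. Bhattacharya & Dunson (2012) obtained strong consistency. These results leave open whether the posterior uses the data efficiently.

The theory of Ghosal et al. (2000) reduces this question largely to bounding the prior mass near the true density. For a Dirichlet process prior (Ferguson, 1973), this means approximating the truth by a mixture with few components. Such approximations have been constructed for particular kernels, usually by matching moments. Examples include Gaussian kernels (Ghosal & van der Vaart, 2001; Shen et al., 2013), beta kernels (Rousseau, 2010), and Gaussian kernels near a submanifold (Berenfeld et al., 2022). The greedy approximation of Li & Barron (2000) applies to many kernels, but gives squared risk of order about $n^{-1/2}$ however small the model is.

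Moment matching can also lose a power of $n$. For Laplace mixtures on the line, Gao & van der Vaart (2016) obtained the Hellinger rate $n^{-3/8}$, up to logarithms. Rousseau & Scricciolo (2024) reached $n^{-2/5}$ with a smoothed prior, assuming that the mixing distribution has a density. For most kernels on singular spaces, the minimax rate itself is unknown.

We show that the posterior can be proved nearly minimax without finding the rate. The reason is a dichotomy. If changing the weights of a finite mixture changes its density appreciably in many directions, then every estimator has large risk nearby. Otherwise, a quarter of the components can be removed at little cost. Repeating the removal turns the existence of a good estimator into the existence of a sparse approximation. The resulting comparison between the posterior and the best estimator holds in finite samples and at each mixture. It loses only a power of $\log n$ when the kernel is Hölder continuous on a compact parameter space and the base measure gives balls polynomial mass.

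The removal step is a partial colouring argument from discrepancy theory. It combines the vertex argument of Beck & Fiala (1981) with a restriction to directions of small eigenvalue, as in Larsen (2019). Dadush et al. (2018) relate vector balancing to sparse convex approximation, and Nikolov et al. (2013) relate discrepancy to lower bounds in differential privacy. The closest approximation result known to us is that of Li & Siegel (2024), who bound the error of signed greedy approximation in a Hilbert space by the entropy numbers of a convex hull. Here the weights must stay nonnegative, the loss is Hellinger distance, and the benchmark is a local minimax risk. We know of no earlier comparison of a Dirichlet process posterior with the minimax risk for a general kernel.

## 2. OPTIMAL DENSITY ESTIMATION WITH A GENERAL KERNEL

### 2.1. The posterior risk

Let the sample space $M$ and the parameter space $\Theta$ be Polish, and let $\lambda$ be a $\sigma$-finite measure on $M$. A kernel is a jointly measurable function $K(x;\theta)$ such that each $K_\theta=K(\cdot\,;\theta)$ is a probability density with respect to $\lambda$. The prior $\Pi$ on densities is given by

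$$f_P=\int K_\theta\,P(d\theta),\qquad P\sim \mathrm{DP}(\omega P_0),\tag{1}$$

where $\omega>0$ and $P_0$ is a probability measure.

Write $h^2(f,g)=\int(f^{1/2}-g^{1/2})^2d\lambda$, so that $h^2(f,g)\le\|f-g\|_1\le2$. For a Borel set $S\subseteq\Theta$, let

$$\mathcal F(S)=\{f_P:P(S)=1\},\qquad \mathcal F(S;f_0,r)=\{f\in\mathcal F(S):h(f,f_0)\le r\},$$

and let $\mathcal F=\mathcal F(\Theta)$. We observe independent $X_1,\dots,X_n$ with density $f_0$, and take $n\ge3$ throughout. The posterior risk at $f_0$ and the minimax risk of a class $\mathcal G$ are

$$\epsilon_n^2(f_0)=E_{f_0}\int h^2(f,f_0)\,\Pi(df\mid X_1,\dots,X_n),\qquad R_n(\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}E_f\,h^2(\hat f,f),$$

where the infimum is over all density estimators. By Markov's inequality, $\epsilon_n(f_0)$ is a posterior contraction rate. By convexity, $\epsilon_n^2(f_0)$ bounds the risk of the posterior mean.

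The cost of locating one component under the prior is measured by

$$\ell_n(S)=\log n+\sup_{\theta\in S}\log\frac1{p_n(\theta)}+\log\int p_n^{-1/2}dP_0,\qquad p_n(\theta)=P_0\{\theta':\|K_{\theta'}-K_\theta\|_1\le n^{-2}\}.$$

**THEOREM 1.** *There is a constant $C$, depending only on $\omega$, such that for every kernel, every $P_0$, every Borel set $S$, every $f_0\in\mathcal F(S)$ and every $r\in(0,\infty]$,*

$$\min\{\epsilon_n^2(f_0),r^2\}\le C\,\ell_n(S)^2(\log n)^2\Big[R_n\{\mathcal F(S;f_0,r)\}+\frac1n\Big].$$

The factor $\ell_n(S)$ is logarithmic under the following conditions, in which $A\ge1$ is a constant and $B(\theta,r)$ is a closed ball.

ASSUMPTION 1. *The parameter space is compact with metric $\rho$, and $P_0\{B(\theta,r)\}\ge r^A/A$ for all $\theta$ and all $r\le1$.*

ASSUMPTION 2. *For all $\theta$ and $\theta'$, $\|K_\theta-K_{\theta'}\|_1\le A\rho(\theta,\theta')^{1/A}$.*

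Every compact metric space of finite upper box dimension carries a measure satisfying Assumption 1: mix the uniform distributions on minimal $2^{-j}$-nets with weights $2^{-j}$, $j\ge1$. Assumption 2 allows kernels that vanish, jump or are unbounded.

**COROLLARY 1.** *Under Assumptions 1 and 2, there is a constant $C=C(A,\omega)$ such that, for every Borel set $S$,*

$$\sup_{f_0\in\mathcal F(S)}\epsilon_n^2(f_0)\le C(\log n)^4\big[R_n\{\mathcal F(S)\}+1/n\big],\tag{2}$$

*and, for every $f_0\in\mathcal F(S)$,*

$$\epsilon_n^2(f_0)\le C(\log n)^4\big(R_n[\mathcal F\{S;f_0,\epsilon_n(f_0)\}]+1/n\big).\tag{3}$$

With $S=\Theta$, inequality (2) says that the posterior is nearly minimax over the mixture model. Since the prior does not involve $S$, the posterior also competes with estimators that are told the support of the mixing distribution.

Inequality (3) covers densities that are easier than the worst case. Suppose that an estimator is told that the truth lies within $\epsilon_n(f_0)$ of $f_0$. Even then, its maximal risk cannot improve on $\epsilon_n^2(f_0)$ by more than the logarithmic factor and the parametric term.

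Some logarithmic factor is necessary in Theorem 1. Let $\Theta=\{0,1\}$ and $P_0(\{0\})=1/(4n)$, and let $K_\theta$ be Bernoulli with mean $\theta t$, where $(1-t)^n=1/n$. Then $\ell_n(\Theta)=O(\log n)$ and $R_n(\mathcal F)\le1/n$. Under $K_0$ the likelihood lies in $[1/n,1]$, so $P(\{0\})>1/2$ has posterior probability at most $1/2$. Hence $\epsilon_n^2(K_0)\ge t/4$, which is of order $(\log n)/n$.

We do not know the best power of the logarithm, and arguments specific to Gaussian kernels give smaller powers. On infinite-dimensional parameter spaces, $\ell_n(S)$ can be too large for the bound to be useful.

### 2.2. Approximation by finite mixtures

The main step towards Theorem 1 involves no prior and no regularity of the kernel.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. For any kernel, let $f_0\in\mathcal F(S)$, $r\in(0,\infty]$ and $R=R_n\{\mathcal F(S;f_0,r)\}+1/n$. If $r^2\ge CR\log^2n$, as is automatic when $r=\infty$, then there is a distribution $Q$ on $S$ with at most $CnR$ atoms such that*

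$$h^2(f_0,f_Q)\le CR\log^2n .$$

Define

$$I_n(f_0;S)=\inf_Q\{h^2(f_0,f_Q)+|Q|/n\},$$

where $Q$ ranges over finitely supported distributions on $S$ and $|Q|$ is the number of atoms. The second step uses established techniques. It needs no bound on likelihood ratios, because observations poorly covered by $f_Q$ can be placed in clusters of their own.

**PROPOSITION 1.** *For every kernel and every $f_0\in\mathcal F(S)$,*

$$\epsilon_n^2(f_0)\le C\,\ell_n(S)^2\{I_n(f_0;S)+(\log n)/n\},$$

*where $C$ depends only on $\omega$.*

Together these results show that estimation and finite approximation are equivalent problems, up to logarithms.

**COROLLARY 2.** *Under Assumptions 1 and 2, let $I_n=\sup_{f\in\mathcal F}I_n(f;\Theta)$. For positive constants $c$ and $C$ depending only on $A$ and $\omega$,*

$$c(\log n)^{-2}I_n\le R_n(\mathcal F)+1/n\le C(\log n)^3I_n .$$

### 2.3. An explicit rate

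For kernels bounded above and below, the rate can be computed from the Kolmogorov widths

$$\kappa_N=\inf_{\dim V\le N}\ \sup_\theta\ \inf_{v\in V}\|K_\theta-v\|_2,$$

where $V$ ranges over subspaces of $L^2(\lambda)$. Put $W_n=\min_{N\ge1}(\kappa_N^2/N+N/n)$.

**THEOREM 3.** *Suppose that Assumptions 1 and 2 hold, $\lambda$ is a probability measure, and $1/A\le K\le A$. For positive constants $c$ and $C$ depending only on $A$ and $\omega$,*

$$cW_n-1/n\le R_n(\mathcal F)\le\sup_{f_0\in\mathcal F}\epsilon_n^2(f_0)\le C(\log n)^2\{W_n+(\log n)/n\}.$$

Matching $N$ moments bounds the squared approximation error by a multiple of $\kappa_N^2$. Theorem 3 gains a further factor $1/N$. An analogous gain is known for the entropy of convex hulls (Carl et al., 1999); see also Li & Siegel (2024).

## 3. KERNELS WITH AN UNKNOWN SCALE

Now let $(M,\rho)$ be compact, and consider a kernel $K(x;\mu,\sigma)$ with location $\mu\in M$ and scale $\sigma>0$. Write $\tau=1/\sigma$ and $f(x;P,\sigma)=\int K(x;\mu,\sigma)P(d\mu)$. Let $\mathcal F_\sigma$ be the set of all such mixtures at scale $\sigma$, and let $\mathcal F_\sigma(f_0,r)$ be its part within Hellinger distance $r$ of $f_0$. Assumption 1 now refers to a measure $P_0$ on $M$.

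ASSUMPTION 3. *For all locations and scales,*

$$\|K(\cdot\,;\mu,\sigma)-K(\cdot\,;\mu',\sigma')\|_1\le A(1+\tau+\tau')^A\{\rho(\mu,\mu')+|\tau-\tau'|\}^{1/A}.$$

ASSUMPTION 4. *For all $x$ and $\sigma$, $f(x;P_0,\sigma)\ge(1+\tau)^{-A}/A$.*

We first treat the location mixture with the prior used by Bhattacharya & Dunson (2010). The true density need not be a mixture.

**THEOREM 4.** *Let $P\sim\mathrm{DP}(\omega P_0)$ and $\tau\sim\mathrm{Ga}(a,b)$ independently, and let $\epsilon_n^2$ refer to the induced prior on $f(\cdot\,;P,\sigma)$. Under Assumptions 1, 3 and 4, every bounded density $f_0$ satisfies*

$$\epsilon_n^2(f_0)\le C(\log n)^4\inf_{\sigma>0}\Big\{\inf_{f\in\mathcal F_\sigma}h^2(f_0,f)+R_n(\mathcal F_\sigma)+\frac{1+1/\sigma}{n}\Big\}.$$

*If in addition $f_0\in\mathcal F_\sigma$, then for every $r>0$,*

$$\min\{\epsilon_n^2(f_0),r^2\}\le C(\log n)^4\Big[R_n\{\mathcal F_\sigma(f_0,r)\}+\frac{1+1/\sigma}{n}\Big].$$

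*The constant $C$ depends only on $A,\omega,a,b$ and $\sup f_0$.*

Thus the posterior balances approximation error against the minimax risk at each scale. The term $1/(n\sigma)$ comes from the tail of the gamma prior.

The location-scale mixture is the case $\theta=(\mu,\tau)$ of (1).

**COROLLARY 3.** *Under Assumptions 1 and 3, take the base measure $P_0\otimes\mathrm{Ga}(a,b)$ in (1), and fix $\sigma_1>0$. Then (2) and (3) hold for every Borel set $S\subseteq\{(\mu,\tau):\tau\le1/\sigma_1\}$, with $C$ depending only on $A,\omega,a,b$ and $\sigma_1$.*

## 4. APPLICATIONS TO SHAPE SPACES

### 4.1. Distance kernels

**PROPOSITION 2.** *Let $(M,\rho)$ and $P_0$ satisfy Assumption 1, let $\lambda$ be any probability measure on $M$, and let $\gamma>0$. For a large enough $A$, the kernel*

$$K(x;\mu,\sigma)=\frac{\exp\{-\rho(x,\mu)^\gamma/\sigma\}}{\int\exp\{-\rho(y,\mu)^\gamma/\sigma\}\lambda(dy)}\tag{4}$$

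*satisfies Assumptions 3 and 4. At each fixed scale it satisfies Assumption 2, with a constant depending on the scale.*

For example, the shape space of $k$ landmarks in three or more dimensions is a quotient of a sphere by rotations, and has singularities (Kendall, 1984). Give it the quotient metric, and let $\lambda=P_0$ be the image of the uniform distribution. The quotient map does not increase distances, so Assumption 1 holds. Corollaries 1 and 3 and Theorem 4 therefore apply to (4), with no analysis of the singular set or the cut locus.

### 4.2. Complex Watson kernels

The planar shape space $\Sigma_2^k$, $k\ge3$, consists of the classes $[z]$ of unit vectors in $\mathbb C^{k-1}$ under multiplication by $e^{i\phi}$. Let $\lambda$ be normalized volume and let $\rho([z],[\nu])=(1-|z^*\nu|^2)^{1/2}$. A ball of radius $r\le1$ has measure $r^{2k-4}$. For $\gamma=2$, expression (4) is the complex Watson kernel.

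If $P_0$ is complex Watson with scale $\sigma_0$, its density is at least $e^{-1/\sigma_0}$. Theorem 4 therefore covers the planar shape prior of Bhattacharya & Dunson (2010) without modification.

At a fixed scale, the dependence on the number of landmarks is explicit. By (A5) in the Appendix, moving $\mu$ to $\mu'$ changes the kernel by at most $4\rho(\mu,\mu')/\sigma$ in $L^1$. Hence

$$\ell_n(\Sigma_2^k)\le\log n+\tfrac32\{1/\sigma_0+(2k-4)\log(1+4n^2/\sigma)\}.$$

The factor in Theorem 1 thus grows at most quadratically with $k$.

### 4.3. Laplace kernels

For $\gamma=1$, the kernel (4) is not differentiable at its centre.

**PROPOSITION 3.** *On $\Sigma_2^k$, take the kernel (4) with $\gamma=1$ and fixed $\sigma$, and let $P_0$ satisfy Assumption 1. There are positive constants $c$ and $C$, not depending on $n$, such that for all large $n$,*

$$c\,n^{-(2k-3)/(3k-5)}\le R_n(\mathcal F)\le\sup_{f_0\in\mathcal F}\epsilon_n^2(f_0)\le C\,n^{-(2k-3)/(3k-5)}\log^2n .$$

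No condition is placed on the true mixing distribution. The moment matching bound $\kappa_N^2$ would give the smaller exponent $(k-1)/(2k-3)$. With eight landmarks, the two exponents are $13/19$ and $7/13$.

## APPENDIX

### Lemma 1

Let $Q=\sum_{j=1}^Nw_j\delta_{\theta_j}$ have $N\ge8$ atoms. For $g\in\mathbb R^N$, put

$$\Delta_g=\sum_jg_jw_jK_{\theta_j},\qquad\|g\|_Q^2=\int_{f_Q>0}\frac{\Delta_g^2}{f_Q}\,d\lambda .$$

The integral is finite because $|\Delta_g|\le\|g\|_\infty f_Q$. Let $Z=\{g:\sum_jw_jg_j=0\}$. For $g\in Z\cap[-1,1]^N$, the function $f_Q+\Delta_g$ is the mixture with weights $w_j(1+g_j)$. Comparison with the chi-squared divergence gives

$$h^2(f_Q+\Delta_g,f_Q)\le\|g\|_Q^2,\qquad \mathrm{KL}(f_Q+\Delta_g,f_Q)\le\|g\|_Q^2 .\tag{A1}$$

Let $\alpha_1\ge\dots\ge\alpha_{N-1}$ be the eigenvalues of the form $\|\cdot\|_Q^2$ on $Z$, with eigenvectors $v_i$ that are orthonormal in the Euclidean inner product. Set $q=\lfloor N/2\rfloor$ and $\alpha(Q)=\alpha_q$.

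**LEMMA 1.** (i) *There is a distribution $Q'$ on at most $3N/4$ of the atoms of $Q$ with $h^2(f_{Q'},f_Q)\le N\alpha(Q)$.*

(ii) *There is an absolute constant $c_0>0$ such that, for $s\in(0,\infty]$,*

$$R_n[\mathcal F(\{\theta_1,\dots,\theta_N\};f_Q,s)]\ge c_0\min\{N\alpha(Q),\,N/n,\,s^2\}.$$

*Proof.* (i) Let $U$ be the span of $v_q,\dots,v_{N-1}$, which has dimension $N-q\ge N/2$. Take an extreme point $g$ of $U\cap[-1,1]^N$. At least $N-q$ of its coordinates equal $\pm1$. Otherwise some nonzero vector of $U$ would vanish on all such coordinates, and $g$ could be moved both ways along it.

After replacing $g$ by $-g$ if necessary, at least $N/4$ coordinates equal $-1$. Let $Q'$ have weights $w_j(1+g_j)$. Since $\|g\|_Q^2\le\alpha_q\sum_jg_j^2\le N\alpha_q$, the claim follows from (A1).

(ii) We may assume $\alpha_q>0$. Put $t=\min(\alpha_q,1/n,s^2/N)/100$, and for $\xi\in\mathbb R^q$ define

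$$g(\xi)=\sum_{i\le q}(t/\alpha_i)^{1/2}\xi_iv_i,\qquad\text{so that}\qquad\|g(\xi)\|_Q^2=t|\xi|^2 .$$

Let $\xi$ be standard Gaussian. Each coordinate of $g(\xi)$ has variance at most $1/100$, so lies in $[-1/2,1/2]$ with probability at least $0.96$. By the inequality of Šidák (1967), the probability of a centred rectangle under a centred Gaussian law is at least the product of its marginal probabilities. As $N\le3q$,

$$\mathrm{pr}\{\|g(\xi)\|_\infty\le1/2\}\ge0.96^N\ge e^{-q/8}.$$

Also $\mathrm{pr}(|\xi|^2>4q)\le e^{-q}Ee^{|\xi|^2/4}=2^{q/2}e^{-q}$. Since $q\ge4$, the set

$$T=\{\xi:\|g(\xi)\|_\infty\le1/2,\ |\xi|^2\le4q\}$$

has probability at least $e^{-q/2}$.

The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. Any ball of radius $q^{1/2}/10$ therefore has probability at most $(e/100)^{q/2}\le e^{-3q/2}$. It follows that a maximal $q^{1/2}/10$-separated subset of $T$ has at least $e^q$ points.

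The corresponding mixtures $f_\xi=f_Q+\Delta_{g(\xi)}$ are bounded by $3f_Q/2$. For distinct points of this subset,

$$h^2(f_\xi,f_{\xi'})\ge\|g(\xi)-g(\xi')\|_Q^2/6\ge tq/600 .$$

By (A1), $h^2(f_\xi,f_Q)\le4tq\le s^2$ and $n\,\mathrm{KL}(f_\xi,f_Q)\le q/25$. Fano's inequality shows that any rule for identifying a uniformly chosen $\xi$ errs with probability at least $1-(q/25+\log2)/q\ge1/2$. Applying this to the $f_\xi$ nearest to an estimator gives a minimax risk of at least $tq/4800$. Finally, $q\ge N/3$. $\square$

### Proof of Theorem 2

Put $s^2=\max(64,2/c_0)R$ and $T=\lceil\log(8n^2)/\log(4/3)\rceil$. For a large enough absolute constant in the theorem, $r\ge(T+2)s$.

We first find a mixture with at most $N=8n^2$ atoms in $S$ within distance $s$ of $f_0$. Suppose that none exists. Write $f_0=f_P$ with $P(S)=1$, draw $\theta_1,\dots,\theta_N$ independently from $P$, and set

$$f_j=\frac1N\sum_{i\le j}K_{\theta_i}+\Big(1-\frac jN\Big)f_0\in\mathcal F(S).$$

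Let $J$ be the first index with $h(f_J,f_0)>s$. By supposition $J\le N$. Each increment has $L^1$ norm at most $2/N$, so

$$s<h(f_J,f_0)\le s+(2/N)^{1/2}\le2s\le r.$$

Expand the product density $f_{j+1}^{\otimes n}$ in powers of $f_{j+1}-f_j$. The linear terms have conditional mean zero given $\theta_1,\dots,\theta_j$. The terms of higher order have total $L^1$ norm at most $(1+2/N)^n-1-2n/N\le(2n/N)^2$. Since $\{J>j\}$ is determined by $\theta_1,\dots,\theta_j$, summing over $j$ gives

$$\|E(f_J^{\otimes n})-f_0^{\otimes n}\|_1\le4n^2/N=1/2.\tag{A2}$$

Take an estimator $\hat f$ with risk at most $R$ on $\mathcal F(S;f_0,r)$. The event $\{h(\hat f,f_0)\ge s/2\}$ has probability at most $4R/s^2\le1/16$ under $f_0$. By the triangle inequality, it has probability at least $15/16$ under every realization of $f_J$. This contradicts (A2). The required mixture therefore exists; call its mixing distribution $Q_0$.

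Now suppose that $Q_t$ has $N_t\le(3/4)^t8n^2$ atoms and $h(f_{Q_t},f_0)\le(t+1)s$. If $N_t<ns^2$, stop. Otherwise $N_t\ge64$ and $t<T$, so the ball of radius $s$ about $f_{Q_t}$ lies in the ball of radius $r$ about $f_0$. Lemma 1(ii) yields

$$R\ge c_0\min\{N_t\alpha(Q_t),s^2\}.$$

As $c_0s^2\ge2R$, we must have $N_t\alpha(Q_t)<s^2$. Lemma 1(i) then gives $Q_{t+1}$ with at most $3N_t/4$ atoms and $h(f_{Q_{t+1}},f_{Q_t})\le s$.

The process stops within $T$ steps. The final mixture has fewer than $ns^2$ atoms and is within distance $(T+1)s$ of $f_0$. $\square$

### Lemmas 2–4

Let $m_n(x_1,\dots,x_n)=\int\prod_if(x_i)\,\Pi(df)$ be the marginal density of the data, and put $\eta=\min(\omega,1)/n$.

**LEMMA 2.** *Let $(w_1,\dots,w_N)$ be a probability vector and let $P_0(B_j)\ge p>0$ for $j=1,\dots,N$. Draw $\theta_j'$ independently from $P_0(\cdot\mid B_j)$, and let $\nu$ be the law of*

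$$g=(1-\eta)\sum_jw_jK_{\theta_j'}+\eta f_{P_0}.$$

*Under the prior (1),*

$$m_n(x_1,\dots,x_n)\ge(en)^{-\omega}\Big\{(n+1)\Big(1+\frac n{\omega p}\Big)\Big\}^{-N}\int\prod_ig(x_i)\,\nu(dg).$$

*Proof.* For a set $c$ of indices, let $L_c=\int\prod_{i\in c}K(x_i;\theta)P_0(d\theta)$. The partition formula of Lo (1984) is

$$m_n=\frac1{(\omega)_n}\sum_{\mathcal C}\prod_{c\in\mathcal C}\omega(|c|-1)!\,L_c,\tag{A3}$$

where $\mathcal C$ ranges over partitions of $\{1,\dots,n\}$ and $(\omega)_n=\omega(\omega+1)\cdots(\omega+n-1)$.

Expand $\int\prod_ig(x_i)\nu(dg)$ over assignments of labels $0,\dots,N$ to the observations, with label $0$ standing for $f_{P_0}$. Let $c_j$ be the set with label $j$, and let $n_j=|c_j|$. The corresponding term is at most

$$\eta^{n_0}\prod_{i\in c_0}L_{\{i\}}\prod_{j\ge1:\,n_j>0}w_j^{n_j}L_{c_j}/p .$$

Associate with it the partition consisting of the nonempty $c_j$, $j\ge1$, and the singletons of $c_0$. The multinomial theorem gives

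$$\prod_{j\ge1}\frac{w_j^{n_j}}{n_j!}\le\frac1{(n-n_0)!}\le\frac{n^{n_0}}{n!}.$$

Since $n\eta\le\omega$, the term is at most $\{(\omega)_n/n!\}\{1+n/(\omega p)\}^N$ times the associated term of (A3). Each partition arises from at most $(n+1)^N$ assignments, because each positive label takes one block or none. Finally, $(\omega)_n/n!\le(en)^\omega$. $\square$

The next lemma is a variant of the comparison of Hellinger and Kullback–Leibler distances in Wong & Shen (1995).

**LEMMA 3.** *Let $L\ge1$ and $\int_{G^c}f_0\,d\lambda\le2n^{-2}$. Let $\nu$ be a law on densities $g$ satisfying $h(f_0,g)\le h_0$ and $g\ge e^{-L}f_0$ on $G$. With probability at least $1-6/n$ under $f_0$,*

$$Y:=\int\prod_i\frac{g(X_i)}{f_0(X_i)}\,\nu(dg)\ge\exp\{-L(11nh_0^2+\log n)\}.$$

*Proof.* We may assume $f_0>0$ on $G$. With $t=1/L$ and $v\ge e^{-L}$,

$$v^{-t}\le1+t(1-v)+9(1-v^{1/2})^2 .$$

For $v\le1/4$, this holds because the left side is at most $e$. For $v>1/4$, use $v^{-t}\le1+t(1/v-1)$ and $(1-v)^2/v\le9(1-v^{1/2})^2$. Moreover,

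$$\int_G(f_0-g)\,d\lambda\le\int_{G^c}g\,d\lambda\le4n^{-2}+2h_0^2.$$

Hence $\int_Gf_0(g/f_0)^{-t}d\lambda\le1+4n^{-2}+11h_0^2$. By Jensen's inequality and independence,

$$E\{Y^{-t}\,1(X_1,\dots,X_n\in G)\}\le\exp(4/n+11nh_0^2).$$

Markov's inequality bounds the probability that all observations lie in $G$ and the claim fails by $e^{4/n}/n\le4/n$. Some observation falls outside $G$ with probability at most $2/n$. $\square$

The last lemma is standard; its proof follows Walker (2004).

**LEMMA 4.** *Let $\Pi$ be any prior on densities, and let $D,H\ge0$. Suppose that $m_n(X_1,\dots,X_n)\ge e^{-D}\prod_if_0(X_i)$ with probability at least $1-6/n$ under $f_0$. Suppose also that at most $e^H$ closed $L^1$ balls of radius $2/n$ cover all but $e^{-D}/n$ of the prior mass. Then $\epsilon_n^2(f_0)\le C(D+H+\log n)/n$ for an absolute constant $C$.*

*Proof.* Put $n\delta^2=D+2H+2\log n+4$. Let $B$ be one of the balls that contains a density farther than $2\delta$ from $f_0$ in Hellinger distance. All densities in $B$ are then at distance at least $\delta$ from $f_0$.

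Define $Y_j=\int_B\prod_{i\le j}(f/f_0)(X_i)\,\Pi(df)$. When $Y_j>0$, the ratio $Y_{j+1}/Y_j$ equals $(\bar f/f_0)(X_{j+1})$. Here $\bar f$ is an average of densities in $B$ determined by $X_1,\dots,X_j$, and it belongs to $B$ by convexity. Successive conditioning gives $EY_n^{1/2}\le(1-\delta^2/2)^n$.

On the event in the hypothesis, the posterior probability of $B$ is at most $\min(1,e^DY_n)\le e^{D/2}Y_n^{1/2}$. On the same event, the uncovered set contributes at most $1/n$ to the expected posterior probability, by Fubini's theorem. Therefore

$$E\,\Pi\{h(f,f_0)>2\delta\mid X_1,\dots,X_n\}\le7/n+e^{H+D/2-n\delta^2/2}\le8/n,$$

and $\epsilon_n^2(f_0)\le4\delta^2+16/n$. $\square$

### Proof of Proposition 1

Assume that $\ell=\ell_n(S)$ is finite, and put $p=\inf_Sp_n$. Let $G=\{f_0\le2f_{P_0}/p\}$. For $\theta\in S$, averaging over the set that defines $p_n(\theta)$ gives

$$\int_{G^c}K_\theta\,d\lambda\le n^{-2}+\frac1p\int_{G^c}f_{P_0}\,d\lambda\le n^{-2}+\frac12\int_{G^c}f_0\,d\lambda .$$

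Integrating over a mixing distribution of $f_0$ on $S$ shows that $\int_{G^c}f_0\,d\lambda\le2n^{-2}$.

Fix $Q=\sum_{j\le N}w_j\delta_{\theta_j}$ on $S$. Apply Lemma 2 with $B_j=\{\theta:\|K_\theta-K_{\theta_j}\|_1\le n^{-2}\}$. Every resulting $g$ satisfies $\|g-f_Q\|_1\le3/n$, and $g\ge\eta pf_0/2$ on $G$. Lemma 3 applies with $h_0^2=2h^2(f_0,f_Q)+6/n$ and $L=\log\{2/(\eta p)\}$. The first hypothesis of Lemma 4 therefore holds with

$$D=C\ell\{N+nh^2(f_0,f_Q)+\log n\}.$$

For the second hypothesis, use the stick-breaking representation $P=\sum_j\pi_j\delta_{\vartheta_j}$ of Sethuraman (1994), as in Shen et al. (2013). The $\vartheta_j$ are independent with law $P_0$, and $E\sum_{j>J}\pi_j=\{\omega/(1+\omega)\}^J$. By Markov's inequality, there is an integer $J\le CD$ such that

$$\mathrm{pr}\Big(\sum_{j>J}\pi_j>n^{-2}\Big)\le e^{-D}/(2n).\tag{A4}$$

Put $i(\theta)=\lceil\log\{1/p_n(\theta)\}\rceil$. Then $Ee^{i(\vartheta_j)/2}\le e^\ell$. With $U=\lceil2(J\ell+D+\log2n)\rceil$, it follows that

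$$\mathrm{pr}\Big\{\sum_{j\le J}i(\vartheta_j)>U\Big\}\le e^{-D}/(2n).$$

The kernels with $i(\theta)=i$ have a $2n^{-2}$-net in $L^1$ with at most $e^i$ members. Indeed, the $n^{-2}$-neighbourhoods of a set separated by more than $2n^{-2}$ are disjoint, and each has $P_0$-mass at least $e^{-i}$. There are at most $2^{U+J}$ vectors of $J$ nonnegative integers with sum at most $U$. The first $J$ weights have an $n^{-2}$-net, in the sum of absolute differences, with at most $(3n^2)^J$ members.

Outside the two exceptional events, $f_P$ therefore lies in one of at most $2^{U+J}e^U(3n^2)^J$ balls of radius $4n^{-2}\le2/n$. Lemma 4 applies with $H\le C\ell D$. Taking the infimum over $Q$ completes the proof. $\square$

### Proofs of Theorem 1 and Corollaries 1 and 2

Let $R$ be as in Theorem 2. If the condition on $r$ in that theorem fails, Theorem 1 is immediate because $\ell_n(S)\ge1$. Otherwise $I_n(f_0;S)\le CR\log^2n$, and Proposition 1 gives Theorem 1.

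Under Assumptions 1 and 2, $p_n(\theta)\ge A^{-1}(An^2)^{-A^2}$, so $\ell_n(S)\le C\log n$. Taking $r=\infty$ and $r=\epsilon_n(f_0)$ proves Corollary 1; the case $\epsilon_n(f_0)=0$ is trivial.

The first inequality of Corollary 2 is Theorem 2 with $r=\infty$. The second follows from Proposition 1, using the posterior mean as an estimator and the bound $I_n\ge1/n$. $\square$

### Proof of Theorem 3

For the upper bound, let $N_*$ attain $W_n$. Let $V$ be a subspace of dimension at most $N_*$ attaining $\kappa=\kappa_{N_*}$; such subspaces exist in a Hilbert space (Pinkus, 1985).

Consider any $Q$ with $N\ge8N_*$ atoms, and write $K_{\theta_j}=u_j+r_j$ with $u_j\in V$ and $\|r_j\|_2\le\kappa$. Let $Z'$ consist of those $g\in Z$ for which $\sum_jg_jw_ju_j=0$ and $g_j=0$ whenever $w_j>8/N$. Its codimension in $Z$ is at most $N_*+N/8\le N/4$. On $Z'$,

$$\|g\|_Q^2\le A\Big\|\sum_{j:\,w_j\le8/N}g_jw_jr_j\Big\|_2^2 .$$

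The form on the right has trace at most $8A\kappa^2/N$. Since $q-N/4\ge N/8$, eigenvalue interlacing gives $\alpha(Q)\le64A\kappa^2/N^2$. The step in Lemma 1(i) thus moves the density by at most $8\kappa(A/N)^{1/2}$.

Given $f_0=f_P$, the empirical distribution $Q_0$ of $n$ draws from $P$ satisfies $Eh^2(f_{Q_0},f_0)\le A^3/n$. Start from a realization meeting this bound, and apply Lemma 1(i) until fewer than $8N_*$ atoms remain. The distances moved are dominated by a geometric series with sum $C\kappa N_*^{-1/2}$. Hence $I_n(f_0;\Theta)\le CW_n$, and Proposition 1 gives the upper bound.

For the lower bound, take $N\ge8$ with $\kappa_N>0$. The map $\theta\mapsto K_\theta$ is continuous in $L^2$, so we can choose $\theta_1,\dots,\theta_N$ to maximize the determinant of the Gram matrix $\Gamma$ of the $K_{\theta_j}$. This determinant is positive.

By maximality, each $K_{\theta_j}$ is at least as far from the span of the others as any kernel is. This distance is therefore at least $\kappa_N$, and $(\Gamma^{-1})_{jj}\le\kappa_N^{-2}$. Thus $\operatorname{tr}\Gamma^{-1}\le N\kappa_N^{-2}$, so the $(q+1)$th largest eigenvalue of $\Gamma$ is at least $\kappa_N^2/2$.

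For $Q$ uniform on these points, $\|g\|_Q^2\ge g^{\mathrm T}\Gamma g/(AN^2)$. Interlacing gives $\alpha(Q)\ge\kappa_N^2/(2AN^2)$, and Lemma 1(ii) gives

$$R_n(\mathcal F)\ge c\min(\kappa_N^2/N,\ N/n).$$

Let $N_1$ be the least $N\ge8$ with $\kappa_N^2/N\le N/n$, so that $W_n\le2N_1/n$. If $N_1=8$, then $W_n\le16/n$. Otherwise the last display at $N_1-1$ gives $R_n(\mathcal F)\ge c(N_1-1)/n$. The lower bound follows in both cases. $\square$

### Proof of Theorem 4

Fix $\sigma$ and a distribution $Q$ with atoms $\mu_1,\dots,\mu_N$. We may assume $\tau\le n$, since $\epsilon_n^2\le2$. Choose $T=C_1n\ge n+1$ so that the gamma prior gives $(T,\infty)$ mass at most $e^{-n}/(2n)$.

By Assumption 3, there is $u=n^{-C_2}\le1$ with the following property. For precisions at most $T$, changing both location and precision by at most $u$ changes the kernel by at most $n^{-2}$ in $L^1$.

Each $B_j=B(\mu_j,u)$ has $P_0$-mass at least $n^{-C}$, and $[\tau,\tau+u]$ has prior mass at least $n^{-C}e^{-b\tau}$. Apply Lemma 2 at each precision in this interval and integrate over the prior. The resulting densities $g$ are within $3/n$ of $f(\cdot\,;Q,\sigma)$ in $L^1$. By Assumption 4 and boundedness of $f_0$, they satisfy $g\ge n^{-C}f_0$. Lemma 3 with $G=M$ gives the first hypothesis of Lemma 4 with

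$$D=C(\log n)\big[N+nh^2\{f_0,f(\cdot\,;Q,\sigma)\}+\log n\big]+b\tau .$$

We claim that $\epsilon_n^2(f_0)\le CD(\log n)/n$. This is trivial if $D>n$. Otherwise choose $J\le CD$ as in (A4). Both $M$, by Assumption 1, and $(0,T]$ have $u$-nets with at most $n^C$ points. Discretize the precision and the first $J$ atoms on these nets, and the first $J$ weights as in Proposition 1. This gives the second hypothesis of Lemma 4 with $H\le CD\log n$, and proves the claim.

Let $I_{n,\sigma}$ denote $I_n(\cdot\,;M)$ for the kernel at scale $\sigma$. Taking the infimum over $Q$ gives

$$\epsilon_n^2(f_0)\le C(\log n)^2\{I_{n,\sigma}(f_0)+(\tau+\log n)/n\}.$$

For $f\in\mathcal F_\sigma$, we have $I_{n,\sigma}(f_0)\le2h^2(f_0,f)+2I_{n,\sigma}(f)$. Theorem 2 at $f$, with $r=\infty$, proves the first assertion. Theorem 2 at $f_0$ proves the second, as in the proof of Theorem 1. $\square$

### Proof of Corollary 3

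Take $u=\{n(1+\tau)\}^{-C_1}$ with $C_1$ large. By Assumption 3, kernels indexed by $B(\mu,u)\times[\tau,\tau+u]$ are within $n^{-2}$ of the kernel at $(\mu,\tau)$. Hence

$$p_n(\mu,\tau)\ge\{n(1+\tau)\}^{-C}e^{-b\tau}.$$

The integral of $p_n^{-1/2}$ under $P_0\otimes\mathrm{Ga}(a,b)$ is then at most a power of $n$. Thus $\ell_n(S)\le C(\log n+1/\sigma_1)$, and Theorem 1 applies. $\square$

### Proof of Proposition 2

For bounded $U$, let $k_U=e^U/\int e^Ud\lambda$. Differentiating along the segment from $U$ to $U'$ gives

$$\|k_U-k_{U'}\|_1\le2\|U-U'\|_\infty .\tag{A5}$$

For $U=-\tau\rho(\cdot,\mu)^\gamma$, the right side is at most $C(1+\tau)\{\rho(\mu,\mu')^{\min(\gamma,1)}+|\tau-\tau'|\}$. Since the left side never exceeds 2, Assumption 3 follows, as does Assumption 2 at a fixed scale.

The denominator in (4) is at most one. Hence $f(x;P_0,\sigma)\ge e^{-1}P_0\{B(x,\sigma^{1/\gamma})\}$, and Assumption 1 gives Assumption 4. $\square$

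### Proof of Proposition 3

Put $p=k-2$, $d=2p$ and $t=|z^*\nu|^2$. We use the spherical harmonics of complex projective space (Helgason, 1984). The space $L^2(\lambda)$ is an orthogonal sum of spaces $H_j$, $j\ge0$, of dimension $\asymp(1+j)^{d-1}$. A kernel $\varphi(t)$ acts on $H_j$ as multiplication by

$$\int_0^1\varphi(1-u)\,Q_j(u)\,pu^{p-1}du,\qquad Q_j(u)=\frac{u^{1-p}}{(p)_j}\frac{d^j}{du^j}\{u^{j+p-1}(1-u)^j\}.$$

Integration by parts shows that the multiplier of $t^l$ is zero for $l<j$, and otherwise equals

$$\frac{p!\,l!}{(l+p)!}\prod_{i=0}^{j-1}\frac{l-i}{l+p+1+i}.$$

For $l\ge j\ge1$, the product is at most $\exp\{-j(j-1)/(2l)\}$. It is at least $1/2$ when $l\ge2j(j+p)$.

Our kernel is proportional to $\exp[\{1-(1-t)^{1/2}\}/\sigma]=\sum_lb_lt^l$. All $b_l$ are positive, because $1-(1-t)^{1/2}$ has positive coefficients in every positive degree. This function has the form $\varphi_1(t)+(1-t)^{1/2}\varphi_2(t)$, with $\varphi_1,\varphi_2$ entire and $\varphi_2(1)\ne0$. Singularity analysis (Flajolet & Sedgewick, 2009, Ch. VI) gives $b_l\asymp l^{-3/2}$. Summing over $l$ with the two bounds on the product shows that the multiplier on $H_j$ is $\asymp(1+j)^{-d-1}$. The ordered eigenvalues of the kernel operator thus satisfy $s_i\asymp i^{-1-1/d}$.

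For a subspace of dimension $N$, the squared distance from $K_\mu$, averaged over $\mu\sim\lambda$, is at least $\sum_{i>N}s_i^2$. For $H_0\oplus\dots\oplus H_J$, this squared distance does not depend on $\mu$, by symmetry, and equals the sum of the omitted squared eigenvalues. Therefore $\kappa_N^2\asymp N^{-1-2/d}$, and

$$W_n\asymp n^{-(2d+2)/(3d+2)}=n^{-(2k-3)/(3k-5)}.$$

The kernel is bounded above and away from zero, so Theorem 3 applies. $\square$
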